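\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\newcommand{\Ot}{\widetilde{O}}
\newcommand{\rk}{\mathsf{rank}}
\newcommand{\suc}{\mathsf{succ}}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\win}{\mathsf{win}}
\newcommand{\out}{\mathsf{out}}

\title{Almost Tight Monotone Lower Bounds for\\
Fixpoint Acceleration in Dense B\"uchi Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A B\"uchi game of size $s$ in which $m$ nodes meet all cycles can be solved by
a nested fixpoint over these $m$ nodes. Regard the availability of moves as the
input. Unfolding the outer fixpoint then gives an alternation-free equation
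system of size $O(ms)$, and unfolding both fixpoints gives a monotone circuit of
size $O(m^2s)$. We show that no negation-free construction improves either bound
by a polynomial factor when $s$ is at least quadratic and at most polynomial in
$m$. The construction may use the structure of the arena in any way. In
particular, for games with $n$ nodes the worst-case sizes are $n^{3-o(1)}$ and
$n^{4-o(1)}$. Together with known upper bounds, this determines both exponents
for every fixed number of at least two priorities.
\end{abstract}

\section{Background}

Model checking and reactive synthesis rely on solving infinite duration games,
and winning regions in such games are commonly computed by iterating nested
fixpoints. Hausmann~\cite{H24} accelerates this computation on arenas that
contain a large acyclic part (a \emph{DAG}). The fixpoints range only over the
remaining \emph{real} nodes, and each iteration computes an attractor through
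the DAG. For a B\"uchi game of size $s$ with $m$ real nodes, this takes about
$m^2$ attractor computations of cost $O(s)$ each.

We ask how much further acceleration can go. One might hope to skip iterations,
to share work between them, or to replace the expression by a different one that
is tailored to the arena. To cover all of these, we fix the arena, let Boolean
inputs say which moves of player $\exists$ are available, and allow \emph{any}
system of equations over $\wedge$ and $\vee$ that computes the winner. We
consider two classes of systems that can be evaluated in linear time.
\emph{Acyclic} systems are monotone circuits. \emph{Alternation-free} systems
may contain least and greatest fixpoints that do not depend on each other
mutually. They include the reductions to safety games that underlie progress
measures~\cite{J00} and the reductions to weak games by rankings~\cite{KV01}.
The diagram shows the factors by which plain unfolding over the real nodes
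increases size.

\begin{center}
\begin{tikzpicture}[>=stealth,semithick,font=\footnotesize]
\node (w) at (0,0) {alternation-free systems};
\node (b) at (4.3,0) {B\"uchi games};
\node (a) at (8.1,0) {acyclic systems};
\node (r) at (12.2,0) {reachability games};
\draw[->] (b) -- node[above] {$m$} node[below] {(1)} (w);
\draw[->] (b) -- node[above] {$m^2$} node[below] {(2)} (a);
\draw[->] (r) -- node[above] {$m$} node[below] {(3)} (a);
\end{tikzpicture}
\end{center}

Earlier lower bounds restrict how the arena may be used. If the iterated
function is a black box, then one alternation requires $\Omega(m^2/\log m)$
evaluations~\cite{P13}, while $O(m^2\log(mk+2))$ evaluations suffice for $k$
nested fixpoints~\cite{Q26}. Such bounds leave open whether evaluations can
share work. The lower bounds from universal trees~\cite{CDFJLP19,ANP21} concern
products with separating automata and a particular class of iteration schemes.
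Some restriction on the model is unavoidable: B\"uchi games with $n$ nodes can
be solved in time $O(n^2)$~\cite{CH14}, and polynomial-time algorithms for all
parity games have recently been given (see~\cite{C26}). Our restriction is that
systems use no negation and do not branch on the input. For a fixed number of
priorities, we know of no earlier lower bound on such systems beyond the number
of inputs.

Our contribution is that all three factors in the diagram are optimal up to
$s^{\varepsilon}$, for every $\varepsilon>0$, on arenas whose size is at least
quadratic and at most polynomial in $m$. Theorem~\ref{thm:main} treats arrows
(1) and (2), already for deciding the winner at one node.
Corollary~\ref{cor:attr} treats arrow (3), for computing the winners at all real
nodes. On dense arenas, the acceleration of~\cite{H24} is thus essentially the
best possible among negation-free methods for B\"uchi games.

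The proof walks from the output of a system towards its inputs. Along the way it
moves a small fragment of a certificate for player $\forall$ around a long
random cycle that is winning for player $\exists$. The fragment can be erased
behind the walk, so the cycle can be traversed many times, with a counter that
drops once per lap. Several tools come from circuit complexity. We use
sunflowers as Razborov~\cite{R85} does, exclude obstructions of intermediate
size as in bottleneck counting~\cite{Hk95}, and delete rare inputs before
walking down a circuit as in the lifting theorem of Garg, G\"o\"os, Kamath and
Sokolov~\cite{GGKS20}. The idea that a fixed schedule must be long if it is to
follow a random path is taken from lower bounds for non-adaptive shortest path
relaxation~\cite{E23}. Here we have to extract such a schedule from an arbitrary
system, which may be cyclic, and to make it pay anew for each lap.

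\section{Games and Equation Systems}

We first fix the two models and state the bounds.\medskip

\emph{Games.} A \emph{game with inputs} is a finite parity game
$G=(V_\exists,V_\forall,E,\Omega)$ with an initial node, in which some moves of
player $\exists$ are labelled with Boolean variables. An assignment $z$ removes
the moves whose variable is false. A player who cannot move loses, and $\exists$
wins an infinite play if the largest priority that occurs infinitely often is
even. We put $\win_G(z)=1$ if $\exists$ wins from the initial node under $z$,
and $\win_G(z)=0$ otherwise. This function is monotone. The \emph{size} of $G$
is $|V|+|E|$, where $V=V_\exists\cup V_\forall$. A \emph{B\"uchi game} uses the
priorities $1$ and $2$, and a \emph{reachability game} uses only priority $1$.
We say that $G$ has $m$ \emph{real nodes} if it comes with a set $V'$ of $m$
nodes such that $V\setminus V'$ contains no cycle.\medskip

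\emph{Equation Systems.} A \emph{system} is a finite set of \emph{gates}, one of
which is the output $\out$. Each gate is a variable, a constant, or the
conjunction or disjunction of two gates, called its \emph{children}. A
\emph{wire} is a pair $(g,g')$ in which $g'$ is a child of $g$. The size of a
system is its number of gates.

In an \emph{alternation-free} system, the gates are partitioned into linearly
ordered \emph{blocks}, and no wire leads to a higher block. Each block is a
$\mu$-block or a $\nu$-block. The blocks are evaluated from the lowest to the
highest, taking the least solution in a $\mu$-block and the greatest solution in
a $\nu$-block. A system is \emph{acyclic} if its wires form no cycle. We regard
an acyclic system as an alternation-free one in which each gate is a $\nu$-block
of its own. Reading nodes of $\exists$ as disjunctions and nodes of $\forall$ as
conjunctions turns safety, reachability and weak games with inputs into
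alternation-free systems of linear size.

\begin{lemma}\label{lem:upper}
Let $G$ be a B\"uchi game with inputs that has size $s$ and $m\geq1$ real nodes.
Then $\win_G$ has an alternation-free system of size $O(ms)$ and an acyclic
system of size $O(m^2s)$.
\end{lemma}

\begin{proof}
For $X_1,X_2\subseteq V'$, let $\mathsf{DAttr}(X_1,X_2)$ be the set of real
nodes from which $\exists$ can force that $\forall$ gets stuck or that the next
real node lies in $X_i$, where $i$ is the largest priority seen on the way. The
real nodes won by $\exists$ are given by
$\nu X_2.\,\mu X_1.\,\mathsf{DAttr}(X_1,X_2)$~\cite{H24}. (The DAG is assumed to
be positional in~\cite{H24}. This is not needed if strategies may remember the
last real node and the largest priority seen since.) The function
$\mathsf{DAttr}$ has an acyclic system of size $O(s)$ that evaluates each DAG
node once for each value of $i$. Both fixpoints converge within $m$ rounds. We
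unfold the outer fixpoint, or both, and evaluate the initial node by one more
pass through the DAG.
\end{proof}

For a fixed number of priorities, the same bounds hold up to a factor
$(\log m)^{O(1)}$. Indeed, universal trees turn a nested fixpoint of fixed depth
over an $m$-element set into a single fixpoint involving $m(\log m)^{O(1)}$
copies of the function~\cite{HS21,ANP21}. They also turn it into a straight-line
program with $m^2(\log m)^{O(1)}$ unions, intersections and applications of the
function~\cite{ANP21,JMT20}.

\begin{thm}\label{thm:main}
Let $0<\varepsilon<1$. For all sufficiently large $n$ and all $m$ with
$n^\varepsilon\leq m\leq n$, there is a B\"uchi game with inputs $G$ that has
$O_\varepsilon(n)$ nodes, size $O_\varepsilon(n^2)$ and $m$ real nodes, such
that
\begin{itemize}
\item[(a)] every alternation-free system for $\win_G$ has at least
$mn^{2-\varepsilon}$ gates;
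\item[(b)] every acyclic system for $\win_G$ has at least
$m^2n^{2-\varepsilon}$ gates.
\end{itemize}
\end{thm}

Taking $m=n$ shows that the worst-case sizes for games with $n$ nodes are
$n^{3-o(1)}$ and $n^{4-o(1)}$. Sections~\ref{sec:arena} to~\ref{sec:walk} prove
the theorem.

\section{Game Arenas with Layered DAGs}\label{sec:arena}

In this section we define the game and one family of winning inputs for each
player. We use the following constants, which depend only on $\varepsilon$:
\begin{gather*}
\eta=\varepsilon/8,\qquad r=\lceil 6/\eta\rceil,\qquad w=3r^2,\qquad
b=\lceil (w+7)/\eta\rceil,\qquad c=w^2+r^2b,\\
A=(w+1)(2r+1),\qquad P=2w+A+4r+1.
\end{gather*}
We also put
\[
p=n^{-\eta},\qquad h=\lfloor p^2m\rfloor,\qquad \ell=Ph,\qquad
\Lambda=\lfloor p^3hn^2\rfloor .
\]
Then $h\geq n^{\varepsilon/2}$ for large $n$. Asymptotic notation refers to
$n\to\infty$ with $\varepsilon$ fixed, and $\Ot$ hides factors
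$(\log n)^{O(1)}$.

\begin{definition}
Let $L_0,\ldots,L_{P-1}$ be disjoint sets with $|L_0|=m$ and $|L_i|=n$ for
$i>0$. Let $N$ be their union, and fix $F\subseteq L_0$ with
$|F|=\lceil m/2\rceil$. In the game $G$, player $\forall$ owns $N$ and can move
from $u\in N$ to each \emph{port} $(u,j)$, where $j\in\mathbb{Z}_c$. Player
$\exists$ owns the ports and the initial node. A port $(u,j)$ with $u\in L_i$
has a move labelled $z_{u,j,v}$ to each $v\in L_{(i+1)\bmod P}$. The initial
node has a move labelled $z_v$ to each $v\in F$. The nodes in $F$ have priority
$2$, all others have priority $1$, and the real nodes are those in $L_0$.
\end{definition}

\emph{Inputs won by $\forall$.} A \emph{labelling} $y$ assigns to each $u\in N$
either $\bot$ or a pair $(\beta(u),j)\in\{1,\ldots,h\}\times\mathbb{Z}_c$. In
the second case, $u$ is \emph{active} with counter $\beta(u)$ and port $j$. A
pair $(u,v)$ is \emph{descending} if both nodes are active and
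$\beta(v)\leq\beta(u)$, with strict inequality when $v\in F$. The assignment
$z^y$ makes $z_v$ true exactly if $v$ is active. It makes $z_{u,j,v}$ false
exactly if $u$ is active with port $j$ and $(u,v)$ is not descending. If
$\forall$ follows the ports in $y$, then the play visits $F$ only finitely
often. Hence $\win_G(z^y)=0$.

In a \emph{random labelling}, each node independently receives $\bot$ with
probability $1/2$ and a uniformly chosen pair otherwise.\medskip

\emph{Inputs won by $\exists$.} The set of \emph{positions} is
$Q=\mathbb{Z}_\ell\times\mathbb{Z}_c$. The position $(i,a)$ lies in
\emph{column} $i$, and we put $\suc_j(i,a)=(i+1,a+j)$. Columns are always read
modulo $\ell$. The position $o=(0,0)$ is the \emph{origin}. An \emph{embedding}
is an injection $\pi:Q\to N$ that maps column $0$ into $F$, all other columns
divisible by $P$ into $L_0\setminus F$, and each remaining column $i$ into
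$L_{i\bmod P}$. The assignment $z^\pi$ makes exactly the variables $z_{\pi(o)}$
and $z_{\pi(x),j,\pi(\suc_j(x))}$ true, for $x\in Q$ and $j\in\mathbb{Z}_c$.
Every play then runs through the columns cyclically and visits $F$ infinitely
often. Hence $\win_G(z^\pi)=1$.

For $0\leq i<h$, \emph{period} $i$ consists of the columns
$iP,\ldots,(i+1)P-1$. Its \emph{middle} consists of the columns
$iP+w+1,\ldots,(i+1)P-w-1$.

From now on we fix an alternation-free system for $\win_G$ with $S$ gates,
listed in the order of their blocks. We may assume $S\leq n^4$.

\section{Ranks of Patterns}\label{sec:patterns}

In this section we study the labellings on which a gate is false. No embedding
is involved yet.

For a gate $g$ in a $\nu$-block and $0\leq t\leq S$, let $g^t$ be its value
after $t$ rounds of iteration in that block. The iteration starts with all gates
of the block true and uses the final values of lower blocks. For a gate in a
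$\mu$-block, put $g^t=g$. In both cases $g^{t+1}\leq g^t$ and $g^S=g$. Given a
set $\mathcal{Y}$ of labellings, we write
\[
B_g^t=\{y\in\mathcal{Y}\mid g^t(z^y)=0\}.
\]

We choose $\mathcal{Y}$ as follows. A \emph{cylinder} is a set of labellings
obtained by fixing the labels of at most $w+2b$ nodes. There are $n^{O(1)}$
triples consisting of a gate, a round and a cylinder. Let $1/\delta$ be twice
their number. We start with the set of all labellings. Whenever some $B_g^t$
meets a cylinder in a nonempty set of probability less than $\delta$, we delete
that set from $\mathcal{Y}$. Each triple causes at most one deletion, so the
final set $\mathcal{Y}$ is nonempty. It has the following property.
\begin{itemize}
\item[$(*)$] Suppose that some member of $B_g^t$ satisfies a condition on the
labels of at most $w+2b$ given nodes. Then every event of probability greater
than $1-\delta$ contains a member of $B_g^t$ that satisfies this condition.
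\end{itemize}
Fix an integer $R\geq2$ with $R=O(\log n)$ and $|N|(1-4^{-b})^R<\delta/2$.

\begin{definition}
A \emph{pattern} $\rho$ of \emph{level} $\theta\in\{1,\ldots,h-1\}$ consists of
a \emph{domain} $D\subseteq N$ with $|D|\leq w$, a port and a \emph{bound} in
$\{\theta,\theta+1\}$ for each node of $D$, and a set of pairs from $D\times D$.
A labelling \emph{satisfies} $\rho$ if each node of $D$ is active, with the
given port and a counter at least as large as its bound, and all given pairs are
descending.

A set $I\subseteq N\setminus D$ is an \emph{obstacle} for $(g,t,\rho)$ if no
member of $B_g^t$ satisfies $\rho$ and is inactive on all of $I$. We let
$\mathcal{M}(g,\theta,D)$ be the family of sets with at most $2b$ elements that
are inclusion-minimal obstacles for $(g,t,\rho)$, for some $t$ and some pattern
$\rho$ of level $\theta$ with domain $D$. If $g$ lies in a $\mu$-block, then we
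admit patterns of all levels here, so that the family does not depend on
$\theta$.
\end{definition}

A \emph{sunflower} is a family of distinct sets any two of which have the same
intersection, called the kernel. More than $k!(R-1)^k$ sets of size $k$ always
include a sunflower with $R$ members~\cite{ER60}.

\begin{lemma}\label{lem:few}
We have $|\mathcal{M}(g,\theta,D)|=\Ot(1)$.
\end{lemma}

\begin{proof}
Fix the size of the obstacle, the ports and pairs of the pattern, and the
differences between its bounds and its level. There are $O(1)$ such choices. The
sets $\{y\in B_g^t\mid y\text{ satisfies }\rho\}$ that can still occur form a
chain under inclusion, since only $t$ varies in a $\nu$-block and only the level
matters in a $\mu$-block.

Suppose that $R$ of the minimal obstacles form a sunflower with kernel $J$. Let
$I$ be one whose set in the chain is smallest, and let it belong to
$(g,t,\rho)$. Then all $R$ sets are obstacles for $(g,t,\rho)$, while
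$J\subsetneq I$ is not. With probability at least $1-(1-4^{-b})^R>1-\delta$, a
random labelling is inactive on $I'\setminus J$ for some member $I'$ of the
sunflower. By $(*)$, some member of $B_g^t$ satisfies $\rho$ and is inactive on
all of such an $I'$, a contradiction. The sunflower lemma gives the bound.
\end{proof}

For $|D|\leq w$, let $K(g,\theta,D)$ be the set of nodes that occur in members
of $\mathcal{M}(g,\theta,D')$ for some $D'\subseteq D$. This set has size
$\Ot(1)$ and is monotone in $D$.

Next we choose $U\subseteq N$ by taking each node independently with probability
$p$. With probability $1-o(1)$, the following hold.
\begin{itemize}
\item[(U1)] No member of any $\mathcal{M}(g,\theta,D)$ with more than $b$
elements is contained in $U$.
\item[(U2)] $U$ is disjoint from $K(\out,h-1,\emptyset)$.
\item[(U3)] $U$ contains at least a fraction $p/2$ of each of the sets $F$,
$L_0\setminus F$, $L_1,\ldots,L_{P-1}$.
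\end{itemize}
For (U1), there are $\Ot(n^{w+5})$ sets to consider, and each lies in $U$ with
probability at most $p^b\leq n^{-w-7}$. Property (U2) fails with probability
$\Ot(p)$, and (U3) follows from Chebyshev's inequality since $pm\to\infty$. We
fix such a set $U$.

\begin{definition}
Let $\rho$ be a pattern whose domain is contained in $U$. Then $\rk_g(\rho)$ is
the least $t$ such that $(g,t,\rho)$ has no obstacle $I\subseteq U$ with
$|I|\leq b$, and $\infty$ if there is no such $t$.
\end{definition}

Thus $\rho$ has finite rank if $g$ can be false on a labelling that satisfies
$\rho$ while any $b$ further nodes of $U$ are inactive. Lowering the bounds of a
pattern does not increase its rank. Since
$B_\out^S=\mathcal{Y}\neq\emptyset$, property (U2) shows that the empty pattern
has finite rank at the output.

\begin{lemma}\label{lem:descent}
Let $\rho$ have finite rank at $g$. Call a child $g'$ of $g$ \emph{admissible}
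if $\rk_{g'}(\rho)$ is finite and, in case $g$ and $g'$ lie in the same
$\nu$-block, smaller than $\rk_g(\rho)$. If $g$ is a disjunction, then both
children are admissible. If $g$ is a conjunction, then at least one is.
\end{lemma}

\begin{proof}
Let $t=\rk_g(\rho)$, and let $g_1,g_2$ be the children. In a $\nu$-block we have
$t\geq1$, because $B_g^0=\emptyset$. Put $t_i=t-1$ if $g$ and $g_i$ lie in the
same $\nu$-block, and $t_i=S$ otherwise. For a disjunction,
$B_g^t=B_{g_1}^{t_1}\cap B_{g_2}^{t_2}$, and so $\rk_{g_i}(\rho)\leq t_i$ for
both $i$.

For a conjunction, $B_g^t=B_{g_1}^{t_1}\cup B_{g_2}^{t_2}$. Suppose that each
$(g_i,t_i,\rho)$ has an obstacle $I_i\subseteq U$ with $|I_i|\leq b$. Then
$I_1\cup I_2$ is an obstacle for $(g,t,\rho)$. It contains a minimal obstacle,
which has at most $b$ elements by (U1). This contradicts the choice of $t$.
\end{proof}

We also need to add nodes to a pattern. Let $\rho$ have domain $D$ and finite
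rank $t$ at $g$, and let $\sigma\neq\bot$ be a label. A node $v\in U\setminus D$
is \emph{blocked} for $(g,\rho,\sigma)$ if there is a set
$I_v\subseteq U\setminus(D\cup\{v\})$ with $|I_v|\leq b$ such that no
$y\in B_g^t$ satisfies $\rho$, has $y(v)=\sigma$, and is inactive on $I_v$.

\begin{lemma}\label{lem:blocked}
At most $\Ot(h)$ nodes are blocked for $(g,\rho,\sigma)$.
\end{lemma}

\begin{proof}
Let $Z_0\neq\emptyset$ be the set of blocked nodes. A directed graph of
out-degree at most $b$ has an independent set containing a fraction $1/(2b+1)$
of its vertices. So there is $Z_1\subseteq Z_0$ with $|Z_1|\geq|Z_0|/(2b+1)$
that is disjoint from $I_v$ for all $v\in Z_1$.

As is usual for spread families~\cite{ALWZ21}, choose a set $J$ that maximizes
$(2bR)^{|J|}\cdot|\{v\in Z_1\mid J\subseteq I_v\}|$, and put
$Z_2=\{v\in Z_1\mid J\subseteq I_v\}$. Then $|J|\leq b$ and
$|Z_2|\geq|Z_1|/(2bR)^b$. By maximality, each node lies in at most
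$|Z_2|/(2bR)$ of the \emph{petals} $I_v\setminus J$ with $v\in Z_2$. It suffices
to show that $|Z_2|\leq4Rch\ln(2/\delta)$, so suppose otherwise.

As long as half of $Z_2$ is unused, we can greedily pick $R$ unused members with
pairwise disjoint petals, because each pick rules out at most $|Z_2|/(2R)$
members. This gives at least $|Z_2|/(2R)$ disjoint groups of $R$ members. In a
random labelling, with probability greater than $1-\delta/2$, each group has a
member whose petal is inactive. This event depends only on labels outside $Z_1$.
Given these labels, select one such member from each group. The probability that
none of them receives the label $\sigma$ is at most
$\exp(-|Z_2|/(4Rch))<\delta/2$.

Hence, with probability greater than $1-\delta$, some $v\in Z_2$ has label
$\sigma$ and an inactive petal. The set $J\subseteq U\setminus D$ is not an
obstacle for $(g,t,\rho)$. By $(*)$, there are $y\in B_g^t$ and $v\in Z_2$ such
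that $y$ satisfies $\rho$, has $y(v)=\sigma$, and is inactive on $I_v$. This
contradicts the choice of $I_v$.
\end{proof}

For $D\subseteq U$ with $|D|\leq w$, we let $Z(g,\theta,D)$ consist of
\begin{itemize}
\item all nodes that are blocked for some $(g,\rho,\sigma)$, where $\rho$ has
level $\theta$, domain $D$ and finite rank at $g$, and where
$\sigma\in\{\theta,\theta+1\}\times\mathbb{Z}_c$;
\item all nodes in $K(g',\theta',D)$, where $g'$ is a child of $g$ and $\theta'$
is a level in $\{\theta-1,\theta\}$.
\end{itemize}
By Lemmas~\ref{lem:few} and~\ref{lem:blocked}, we have $|Z(g,\theta,D)|=\Ot(h)$.

\section{Random Embeddings}\label{sec:embed}

In this section we find an embedding $\pi$ into $U$ that rarely meets the sets
$K$ and $Z$. Fix a linear order on $Q$. A position \emph{follows} a set
$C\subseteq Q$ if it is the origin or lies one column after a member of $C$.

\begin{definition}
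Let $C,T\subseteq Q$ with $|C\cup T|\leq w$. The set $T$ is \emph{free over $C$}
for $(g,\theta)$ if it is disjoint from $C$ and every $x\in T$ satisfies
\[
\pi(x)\notin Z\bigl(g,\theta,\pi(C\cup\{x'\in T\mid x'<x\})\bigr).
\]
A \emph{run} for $(g,\theta)$ builds a set $C\subseteq Q$ in at most $r$ rounds,
starting from $\emptyset$. Each round adds either
\begin{itemize}
\item one new position $x$ with $\pi(x)\in K(g,\theta,\pi(C))$, called a
\emph{guess}, or
\item a set of at most $r$ new positions that follow $C$, provided that this set
is not free over $C$ for $(g,\theta)$.
\end{itemize}
The \emph{anchors} of a run are its guesses and the origin.
\end{definition}

Runs will describe the positions that we have to remember at a gate. The next
notion describes how a wire can locate two nearby positions at once.

\begin{definition}
A \emph{probe} of level $\theta$ for a wire $(g,g')$ is a sequence of at most
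$2r^2$ distinct positions, some of which are designated as guesses, with the
following property. Let $x$ be an entry and let $C$ be the set of entries before
it. If $x$ is a guess, then
$\pi(x)\in K(g,\theta,\pi(C))\cup K(g',\theta,\pi(C))$, and otherwise $x$
follows $C$.

The \emph{stamps} of the probe are the pairs
$(\text{block of }g,\ \rk_g(\rho))$, where $\rho$ is a pattern of level $\theta$
whose domain consists of images of entries. Stamps are ordered
lexicographically. If the probe has two guesses in the middle of a period, then
the wire \emph{marks} that period at level $\theta$, with each of these stamps.
\end{definition}

A probe has $O(1)$ stamps. For a wire inside a $\mu$-block, the set of marked
periods does not depend on the level.

\begin{lemma}\label{lem:embed}
There is an embedding $\pi$ into $U$ with the following properties.
\begin{itemize}
\item[(E1)] The set $\{o\}$ is free over $\emptyset$ for $(\out,h-1)$.
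\item[(E2)] Every run has fewer than $r$ rounds.
\item[(E3)] For all $g$, $\theta$ and $T\subseteq C\subseteq Q$ with $|T|\leq r$
and $|C|\leq2r^2$, there is $j\in\mathbb{Z}_c$ such that $\suc_j(T)$ is free
over $C$ for $(g,\theta)$.
\item[(E4)] If $S\leq\Lambda$, then at most $h^2/4$ wires inside $\mu$-blocks
mark a period.
\item[(E5)] Fix a level and an interval of at most $\Lambda$ consecutive gates.
There is no increasing sequence of at least $h/2$ periods that are marked at
this level, with strictly decreasing stamps, by wires that start in the
interval.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $\pi$ uniformly among the embeddings into $U$. We show that each property
fails with probability $o(1)$. By (U3) and $|Q|=O(p^2m)$, the image of a
position is uniform on a set of $\Omega(pm)$ nodes, given the images of any
other positions. For columns not divisible by $P$, this set has $\Omega(pn)$
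nodes. In particular, given $\pi(C)$ and any other images outside $T$, a set $T$
of at most $r$ positions disjoint from $C$ fails to be free over $C$ with
probability $\Ot(h/(pm))=\Ot(p)$. This proves (E1).\smallskip

\emph{Property (E2).} We reveal $\pi$ along the run. A guess has $|Q|$ possible
positions, each of which qualifies with probability $\Ot(1/(pm))$. A round of
the second kind has $O(1)$ possible sets, each of which qualifies with
probability $\Ot(p)$. So each round contributes a factor $\Ot(p)$. The expected
number of runs with $r$ rounds is therefore at most
$Sh\cdot\Ot(p^r)=\Ot(1/n)$.\smallskip

\emph{Property (E3).} Let $T\neq\emptyset$. The set $\suc_j(T)$ meets $C$ for at
most $w^2$ values of $j$, and it meets $\suc_{j'}(T)$ for at most $r^2$ values
of $j'$. By the choice of $c$, there are $b$ such sets that are disjoint from
each other and from $C$. The probability that none of them is free is
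$\Ot(p^b)=\Ot(n^{-w-7})$. There are $O(n^{w+5})$ choices of $g$, $\theta$, $T$
and $C$.\smallskip

\emph{Counting probes.} Let $H$ be a set of $O(1)$ positions in columns not
divisible by $P$, and fix $\pi$ outside $H$. For a given wire and level,
\begin{equation}\label{eq:probes}
\mathbb{E}\bigl[\text{number of probes with at least two guesses in }H\bigr]
=\Ot\bigl((pn)^{-2}\bigr).
\end{equation}
To see this, build the probe entry by entry, and reveal the image of a position
in $H$ when it is entered. An entry that is not a guess has $O(1)$ possible
positions. A guess outside $H$ has $\Ot(1)$ possible positions, since its image
lies in a known set of that size. A guess in $H$ has $O(1)$ possible positions,
and its image, not revealed so far, qualifies with probability $\Ot(1/(pn))$.
Multiplying over the $O(1)$ entries gives~\eqref{eq:probes}.\smallskip

\emph{Property (E4).} By~\eqref{eq:probes}, the expected number of such wires is
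at most $2\Lambda h\cdot\Ot((pn)^{-2})=\Ot(ph^2)$. Apply Markov's
inequality.\smallskip

\emph{Property (E5).} Suppose that such a sequence exists, and fix one probe for
each of its periods. Each probe visits at most $2r^2$ periods. By passing to an
independent set as in Lemma~\ref{lem:blocked}, we keep a fraction $1/(4r^2+1)$
of the periods such that no kept probe visits another kept period. As
$w>2r^2$, the probe for period $i$ avoids some column $iP+a$ with
$1\leq a\leq w$ and some column $iP+a'$ with $P-w\leq a'<P$. Hence there are
\[
q=\bigl\lceil h/(2w^2(4r^2+1))\bigr\rceil
\]
kept periods with the same $a$ and $a'$.

Now fix the level, the interval, these $q$ periods, and $a$ and $a'$. The
\emph{window} of a chosen period $i$ consists of the columns strictly between
$iP+a$ and $iP+a'$. Let $O$ be the set of positions outside all windows, and fix
$\pi$ on $O$. We identify the windows with each other by translation. Their
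\emph{contents} $\gamma_1,\ldots,\gamma_q$, that is, the restrictions of $\pi$
to them, are then exchangeable random variables.

For a content $\gamma$, consider the disjoint union of $O$ and one window with
content $\gamma$, where no column of either part counts as lying after a column
of the other. Let $\Sigma(\gamma)$ be the set of stamps of all probes in this
structure that have at least two guesses in the window and belong to a wire that
starts in the interval. This set depends only on $\gamma$ and on $\pi|_O$, and
not on the place of the window. The stamp of the $k$-th kept probe belongs to
$\Sigma(\gamma_k)$, because that probe avoids the other windows and the two
columns bordering its own.

A choice of one stamp from each $\Sigma(\gamma_k)$ is strictly decreasing for at
most one ordering of the contents. By exchangeability, the probability that a
strictly decreasing choice exists is at most
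\[
\frac{1}{q!}\,\mathbb{E}\Bigl[\prod_{k=1}^q|\Sigma(\gamma_k)|\Bigr].
\]
The count leading to~\eqref{eq:probes} shows that, given all other contents,
$|\Sigma(\gamma_k)|$ has expectation at most
$2\Lambda\cdot\Ot((pn)^{-2})=\Ot(ph)$. Since $q!\geq(q/e)^q$ and $q=\Omega(h)$,
the probability is at most $(\Ot(p))^q=2^{-\omega(h)}$. Finally, there are only
$2^hn^{O(1)}$ choices of the level, the interval, the periods, $a$ and $a'$.
\end{proof}

\section{Lower Bounds for Large-step Solving}\label{sec:walk}

In this section we fix $\pi$ as in Lemma~\ref{lem:embed} and construct a long
walk through the system.

A \emph{configuration} is a set $X$ of at most $w$ positions, together with a
port $j(x)$ for each $x\in X$. We put $\nxt(x)=\suc_{j(x)}(x)$. The
\emph{targets} of $X$ are the positions in
\[
T(X)=\bigl(\{o\}\cup\nxt(X)\bigr)\setminus X .
\]
Subsets of a configuration inherit its ports.

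A \emph{time} is an integer $\tau$ with $0\leq\tau<(h-1)\ell$. It records how
far the walk has travelled along the columns, and its level is
$\theta(\tau)=h-1-\lfloor\tau/\ell\rfloor$. For a position $x$, let $i$ be the
integer with $\tau-\ell<i\leq\tau$ that represents its column, and put
$\lambda_\tau(x)=h-1-\lfloor i/\ell\rfloor$. This value is $\theta(\tau)$ or
$\theta(\tau)+1$, and it does not increase with $\tau$. If $x$ is not in column
$\tau$, then
\begin{equation}\label{eq:lambda}
\lambda_\tau(\suc_j(x))\leq\lambda_\tau(x),\quad
\text{with strict inequality if }\pi(\suc_j(x))\in F .
\end{equation}
We let $\rho(X,\tau)$ be the pattern of level $\theta(\tau)$ with domain
$\pi(X)$ in which $\pi(x)$ has port $j(x)$ and bound $\lambda_\tau(x)$. Its
pairs are all $(\pi(x),\pi(\nxt(x)))$ with $x\in X$ and $\nxt(x)\in X$.

\begin{definition}
A \emph{state} consists of a gate $g$, a time $\tau$ and a configuration $X$,
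together with a run for $(g,\theta(\tau))$ that builds $X$, such that
\begin{itemize}
\item $g$ is true under $z^\pi$, and $\rho(X,\tau)$ has finite rank at $g$;
\item $|T(X)|\leq r$, and $T(X)$ is free over $X$ for $(g,\theta(\tau))$;
\item no anchor of the run lies in the columns $\tau-2r,\ldots,\tau$.
\end{itemize}
The stamp of the state is $(\text{block of }g,\ \rk_g(\rho(X,\tau)))$.
\end{definition}

By (U2) and (E1), the triple $(\out,2r+1,\emptyset)$ with the empty run is a
state.

\begin{lemma}\label{lem:step}
For every state $(g,\tau,X)$ with $\tau<(h-2)\ell$, there is a state
$(g',\tau',X')$ such that $(g,g')$ is a wire, $\tau\leq\tau'\leq\tau+A$, and the
following hold.
\begin{itemize}
\item[(i)] If $g$ and $g'$ lie in the same $\mu$-block, then $g'$ becomes true
earlier than $g$ in the iteration of that block under $z^\pi$. If they lie in
the same $\nu$-block, then the new state has a smaller stamp.
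\item[(ii)] If $\tau'>\tau$ and the columns $\tau-4r,\ldots,\tau$ lie in the
middle of a period, then $(g,g')$ marks that period at level $\theta(\tau)$,
with the stamp of the old state.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\theta=\theta(\tau)$. We extend $X$, pass to a child, and then discard the
positions that the child does not need.\smallskip

\emph{Extension.} Put $X_0=X$. For $i=1,\ldots,r$, let $T_i=T(X_{i-1})$ and
$X_i=X_{i-1}\cup T_i$. Inductively, $T_i$ has at most $r$ elements and is free
over $X_{i-1}$, and $|X_i|\leq2r^2$. By (E3), there is $j$ such that
$\suc_j(T_i)$ is free over $X_i$. We give port $j$ to all positions in $T_i$.
Then $T(X_i)=\suc_j(T_i)$, so the induction continues. Put $X^+=X_r$.

By (E2), each position of $X$ lies fewer than $r$ columns after an anchor, where
distance zero is allowed. So each position of $X^+$ lies fewer than $2r$ columns
after an anchor. In particular, $X^+$ does not meet column $\tau$.

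We claim that
\begin{equation}\label{eq:extend}
\rk_g(\rho(X^+,\tau))\leq\rk_g(\rho(X,\tau)).
\end{equation}
Add the positions of each $T_i$ one at a time in increasing order. Let $C$ be
the configuration just before $x$ is added, and put
$\sigma=(\lambda_\tau(x),j(x))$. By freeness, $\pi(x)$ is not blocked for
$(g,\rho(C,\tau),\sigma)$. Moreover, every labelling that satisfies
$\rho(C,\tau)$ and gives the label $\sigma$ to $\pi(x)$ satisfies
$\rho(C\cup\{x\},\tau)$. Indeed, the new pairs that end in $\pi(x)$ are
descending by~\eqref{eq:lambda}, and no new pair starts in $\pi(x)$ because
$\nxt(x)\notin X_i$. So adding $x$ does not increase the rank, which
proves~\eqref{eq:extend}.\smallskip

\emph{Passing to a child.} We first show that $g$ has children. It is not a
constant, since it is true under $z^\pi$ and some $B_g^t$ is nonempty. It is not
the variable $z_{\pi(o)}$, since $\rho(X^+,\tau)$ has finite rank and requires
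$\pi(o)$ to be active. Suppose that $g$ is a variable $z_{u,j,v}$ with
$u=\pi(x)$ and $v=\pi(\suc_j(x))$. In every member of any $B_g^t$, the node $u$
is active with port $j$, and $(u,v)$ is not descending. As $\rho(X,\tau)$ has
finite rank, we must have $x\in X$, for otherwise $\{u\}$ would be an obstacle
for all $t$. We must also have $j(x)=j$. But then $\rho(X^+,\tau)$ requires
$(u,v)$ to be descending, which contradicts~\eqref{eq:extend}. No other variable
is true under $z^\pi$.

If $g$ is a conjunction, let $g'$ be a child that is admissible for
$\rho(X^+,\tau)$, using Lemma~\ref{lem:descent}. If $g$ is a disjunction, let
$g'$ be a child that is true under $z^\pi$, and in a $\mu$-block choose one that
is true before $g$ becomes true. In both cases, $g'$ is admissible and true
under $z^\pi$, and the first part of (i) holds.\smallskip

\emph{Trimming.} Consider any $\tau'$ with $\tau\leq\tau'\leq\tau+A$. Its level
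$\theta'$ is $\theta$ or $\theta-1$. Put $t=\rk_{g'}(\rho(X^+,\tau'))$, so that
$t\leq\rk_{g'}(\rho(X^+,\tau))$. Starting with $C=\emptyset$, we build a subset
of $X^+$ by repeating the first of the following rules that applies.
\begin{itemize}
\item If $\rk_{g'}(\rho(C,\tau'))>t$, take a minimal obstacle $I\subseteq U$ for
$(g',t,\rho(C,\tau'))$ with $|I|\leq b$. It meets $\pi(X^+)$, since otherwise it
would also be an obstacle for $(g',t,\rho(X^+,\tau'))$. Add a position
$x\in X^+$ with $\pi(x)\in I$. This is a guess, as
$I\subseteq K(g',\theta',\pi(C))$.
\item If $T(C)$ is not free over $C$ for $(g',\theta')$, add $T(C)$.
\item Otherwise, stop.
\end{itemize}
After $i\leq r$ rounds we have $C\subseteq X_i$. Indeed, if $C\subseteq X_i$
with $i<r$, then $T(C)\subseteq X_{i+1}$. Also, a guess cannot lie in $T_k$ for
$k>i$, because $T_k$ is free over $X_{k-1}\supseteq C$ for $(g,\theta)$, so that
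its image avoids $K(g',\theta',\pi(C))$. Furthermore, $|T(C)|$ starts at $1$,
grows by at most $1$ with a guess, and does not grow under the second rule.

Hence the first $r$ rounds, if they took place, would form a run for
$(g',\theta')$. By (E2), the process stops earlier. Its result $X'$ satisfies
$\rk_{g'}(\rho(X',\tau'))\leq t$. It meets all requirements for a state
$(g',\tau',X')$, except possibly the one on anchors. Admissibility
and~\eqref{eq:extend} give the second part of (i).\smallskip

\emph{Choice of the time.} We first trim with $\tau'=\tau$, and call the
resulting run the \emph{trial run}. If it has no anchor in the columns
$\tau-2r,\ldots,\tau$, we are done. Otherwise, consider the $w+1$ times
$\tau'=\tau+k(2r+1)$ with $1\leq k\leq w+1$. Their ranges of columns
$\tau'-2r,\ldots,\tau'$ are disjoint. As $|X^+\cup\{o\}|\leq w$, one of these
ranges avoids $X^+\cup\{o\}$. Trimming at that time gives a state.

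It remains to prove (ii) in this second case. Let $x'$ be an anchor of the trial
run in the columns $\tau-2r,\ldots,\tau$. These columns lie in the middle of a
period, so $x'$ is not the origin. It is therefore a guess and belongs to $X^+$.
Consequently, the run of the old state has an anchor in the columns
$\tau-4r,\ldots,\tau$, and this anchor is a guess as well. Let $x$ be the first
guess of the old run in these columns.

Every position added before $x$ lies fewer than $r$ columns after an anchor
outside these columns, and so it differs from $x'$. We also have $x\neq x'$, by
the condition on the anchors of the old state. Now list the old run up to $x$,
then the trial run up to $x'$, and then the rest of the old run, omitting
positions that have already been listed. Since $K$ is monotone in its last
argument, this is a probe of level $\theta$ for $(g,g')$. It has the guesses $x$
and $x'$ in the middle of the period. It contains all of $X$, so the stamp of
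the old state is one of its stamps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Start in the state $(\out,2r+1,\emptyset)$ and apply Lemma~\ref{lem:step} as
long as the time is less than $(h-2)\ell$. The walk never enters a higher block,
and by (i) it spends only finitely many steps in each block. So it ends, and its
time reaches $(h-2)\ell$.

For $0\leq k<h-2$, call the times from $k\ell$ to $(k+1)\ell-1$ the $k$-th
\emph{lap}. The level is constant on a lap. For each lap and each period, there
are $A$ consecutive times $\tau$ in the lap for which the columns
$\tau-4r,\ldots,\tau$ lie in the middle of the period. All of them exceed the
initial time. As the time grows by at most $A$ per step, the walk takes one of
these times and later leaves it. We select one step at which this happens. By
(ii), its wire marks the period with the stamp of the state in which the step
starts. In total we have selected $h$ steps in each of the $h-2$ laps.

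By (i), a wire inside a $\mu$-block is used at most once in the whole walk. If a
step uses any other wire, then all later states have smaller stamps than the
state in which it starts.

For (a), suppose that $S\leq\Lambda$. By (E4), at most $h^2/4$ selected steps
use wires inside $\mu$-blocks. So some lap contains at most
$h^2/(4(h-2))\leq h/2$ such steps. The other selected steps of that lap mark at
least $h/2$ periods in increasing order, at one level and with strictly
decreasing stamps. This contradicts (E5), applied to the interval of all gates.
Hence
\[
S>\Lambda=\Omega(p^5mn^2)=\Omega\bigl(mn^{2-5\varepsilon/8}\bigr).
\]

For (b), let the system be acyclic, so that it has no $\mu$-blocks. The $h$
selected steps of each lap then have strictly decreasing stamps. By (E5), the
gates in which they start span an interval of more than $\Lambda$ gates. The
walk moves strictly downwards in the list of gates, so these intervals are
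disjoint for different laps. Hence
\[
S>(h-2)\Lambda=\Omega(p^7m^2n^2)=\Omega\bigl(m^2n^{2-7\varepsilon/8}\bigr).
\]
Both bounds exceed the claimed ones for large $n$.
\end{proof}

Unfolding a single fixpoint gives acyclic systems of size $O(ms)$ for
reachability games. This is also almost optimal.

\begin{cor}\label{cor:attr}
For $\varepsilon$, $n$ and $m$ as in Theorem~\ref{thm:main}, there is a
reachability game with inputs that has size $O_\varepsilon(n^2)$ and $m$ real
nodes, such that every acyclic system that computes the winners at all real
nodes has $\Omega(mn^{2-\varepsilon})$ gates.
\end{cor}

\begin{proof}
In $G$, redirect every move into a node $v\in F$ to a new node at which
$\exists$ wins exactly if a new variable $x_v$ is true, and set all priorities
to $1$. The winners at the nodes of $F$ then form a monotone function of
$(x_v)_{v\in F}$. Its greatest fixpoint is the set of nodes in $F$ that
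$\exists$ wins in $G$. So $m$ copies of a system for the new game, together with
$O(m)$ further gates, form an acyclic system for $\win_G$. Now apply
Theorem~\ref{thm:main}(b).
\end{proof}

\section{Conclusion}

We have determined, up to factors $n^\varepsilon$, how far negation-free methods
can accelerate the solution of B\"uchi games that have size $O(n^2)$ and $m$
real nodes, for $n^\varepsilon\leq m\leq n$. Removing the alternation costs a
factor $m$, and removing all cycles costs a factor $m^2$. Iterating DAG
attractors over the real nodes achieves both bounds, and universal trees achieve
them up to polylogarithmic factors for every fixed number of priorities. In
particular, no reduction to monotone alternation-free systems can match the
quadratic-time algorithm of~\cite{CH14}.

The proof needs dense arenas, because the successor of a port has to be
unpredictable among many more nodes than there are counter values. It remains
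open whether the same factors are necessary when the size of the game is close
to $m$.

\begin{thebibliography}{99}

\bibitem{ALWZ21} R.~Alweiss, S.~Lovett, K.~Wu, J.~Zhang.
Improved bounds for the sunflower lemma.
\emph{Annals of Mathematics} 194(3), 2021.

\bibitem{ANP21} A.~Arnold, D.~Niwi\'nski, P.~Parys.
A quasi-polynomial black-box algorithm for fixed point evaluation.
\emph{CSL}, 2021.

\bibitem{CH14} K.~Chatterjee, M.~Henzinger.
Efficient and dynamic algorithms for alternating B\"uchi games and maximal
end-component decomposition. \emph{Journal of the ACM} 61(3), 2014.

\bibitem{C26} C.~Comin.
Explicit strongly polynomial bounds for mean-payoff and parity games.
arXiv:2612.09645, 2026.

\bibitem{CDFJLP19} W.~Czerwi\'nski, L.~Daviaud, N.~Fijalkow, M.~Jurdzi\'nski,
R.~Lazi\'c, P.~Parys. Universal trees grow inside separating automata:
Quasi-polynomial lower bounds for parity games. \emph{SODA}, 2019.

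\bibitem{E23} D.~Eppstein.
Lower bounds for non-adaptive shortest path relaxation. \emph{WADS}, 2023.

\bibitem{ER60} P.~Erd\H{o}s, R.~Rado.
Intersection theorems for systems of sets.
\emph{Journal of the London Mathematical Society} 35, 1960.

\bibitem{GGKS20} A.~Garg, M.~G\"o\"os, P.~Kamath, D.~Sokolov.
Monotone circuit lower bounds from resolution.
\emph{Theory of Computing} 16, 2020.

\bibitem{Hk95} A.~Haken.
Counting bottlenecks to show monotone $\mathrm{P}\neq\mathrm{NP}$.
\emph{FOCS}, 1995.

\bibitem{H24} D.~Hausmann.
Faster game solving by fixpoint acceleration. \emph{FICS}, 2024.
arXiv:2404.13687.

\bibitem{HS21} D.~Hausmann, L.~Schr\"oder.
Quasipolynomial computation of nested fixpoints. \emph{TACAS}, 2021.

\bibitem{J00} M.~Jurdzi\'nski.
Small progress measures for solving parity games. \emph{STACS}, 2000.

\bibitem{JMT20} M.~Jurdzi\'nski, R.~Morvan, K.~S.~Thejaswini.
Universal algorithms for parity games and nested fixpoints. arXiv:2001.04333.

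\bibitem{KV01} O.~Kupferman, M.~Y.~Vardi.
Weak alternating automata are not that weak.
\emph{ACM Transactions on Computational Logic} 2(3), 2001.

\bibitem{P13} P.~Parys.
Some results on complexity of $\mu$-calculus evaluation in the black-box model.
\emph{RAIRO Theoretical Informatics and Applications} 47(1), 2013.

\bibitem{Q26} \emph{Polynomially many queries suffice for black-box nested
fixpoint evaluation.} arXiv:2612.42286, 2026.

\bibitem{R85} A.~A.~Razborov.
Lower bounds on the monotone complexity of some Boolean functions.
\emph{Doklady Akademii Nauk SSSR} 281, 1985.

\end{thebibliography}
\end{document}
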